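# The Realized Compression Constant of Sign-Compressed Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

CD-Adam sends one bit per coordinate by running the scaled sign compressor inside a Markov compression sequence. Its guarantee depends on a compression constant $\pi$, which is $1-1/d$ in the worst case but has been measured to be moderate in training. We ask what determines the value that the algorithm actually meets, given that the compressor is fed its own past errors. We find a transition governed by the gradient noise. When the average noise per coordinate dominates the fastest coordinate of the gradient's drift, $1-\pi$ equals the density of the noise up to absolute constants. When the noise is smaller and the drift is sufficiently uneven, the error condenses on the fastest coordinates, and $1-\pi$ has the order of the density of an explicit soft-thresholding of the drift. For a Gaussian drift in high dimension, it decays like $(\log T)/T$ and ends at order $1/d$, so the worst case is generic. As consequences, exact gradients can give a mean squared tracking error of order $d$ times that of noisy gradients, and adding workers can ruin the server's compression constant.

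## 1 Introduction

Training a large model on many machines requires exchanging vectors of the model's size in every round, and compression is a standard way to cut this cost. CD-Adam (Wang et al., 2022) compresses both directions of a distributed AMSGrad (Reddi et al., 2018). On each link it transmits the compressed difference between the current vector and the receiver's estimate. With the scaled sign compressor, a message consists of $d$ signs and one scalar.

The iteration bound of Wang et al. grows like $(1-\pi)^{-8}$, and the scaled sign only guarantees $1-\pi\ge 1/d$. They address this by measurement: in a ResNet-18 run, $\pi$ stays in $[0.597,0.713]$, so they regard it as a constant in practice.

In this paper we ask **where such a constant comes from, and when it persists**. One might expect it to reflect the density of the gradients. However, the compressed vector contains everything that earlier rounds failed to transmit. We show that this feedback can drive a dense input to the worst case of the compressor, and that mini-batch noise prevents it.

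Our contributions are the following.

- **Large noise.** The realized value of $1-\pi$ has the order of the density of the noise. The mean squared tracking error is at most a constant times the noise variance, with no factor of $d$ (Theorem 6.4).
- **Small noise.** For a steady, sufficiently uneven drift, the constant collapses. We give an explicit bound that locates the noise threshold up to a constant factor (Theorem 6.5), and matching upper and lower bounds on $1-\pi$ at individual rounds (Theorem 6.6).
- **CD-Adam.** The collapse occurs along full-gradient CD-Adam runs on general smooth objectives (Theorem 6.7), even when the gradient itself is perfectly flat. With a steady drift, averaging over workers can collapse the downlink while every uplink keeps a moderate constant (Corollary 7.1).

## 2 Related Work

**Error feedback and Markov compression:** Error feedback goes back to Seide et al. (2014). Richtárik et al. (2021) introduced Markov compression in EF21, and Fatkhullin et al. (2025) and Wang et al. (2022) applied it in both directions. Berg Thomsen et al. (2025, 2026) derived tight worst-case rates for a given compression constant. These works take the constant as an input to the analysis, whereas we determine its value along the run.

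**Sign compression and density:** Bernstein et al. (2018) measured the density of gradients and of their noise. The closest work is Karimireddy et al. (2019). They identified the constant of the scaled sign with the density of its input, noted that the relevant input is the error-corrected vector, and measured a density above $0.13$ at batch size 128. Guo et al. (2017) gave a worst-case geometric rate for repeatedly compressing a fixed vector. Vargaftik et al. (2021) obtained a dimension-free constant by an independent random rotation. Smirnova and Kravatskiy (2026) showed that the shared scale can trap an EF21 estimate in a period-two cycle when its target oscillates. We know of no earlier result that determines the realized constant of a sequence tracking a drifting, noisy input.

**Delta modulation and queues:** Each coordinate of the recursion is a delta modulator, for which slope overload is classical (Gersho, 1972). So is improving a quantizer with noise (Roberts, 1962). We use the queue recursion of Lindley (1952) and the standard queueing device of bounding a second moment with a cubic potential. Condensation at a bottleneck is familiar from closed networks and particle systems (Gordon and Newell, 1967; Evans, 1996). Those analyses use conserved mass and product-form laws, neither of which is available here.

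## 3 Problem Formulation

For $x\in\mathbb R^d$, let $|x|_{\rm av}=\|x\|_1/d$. The operations $|x|$ and $(x)_+$ act coordinatewise. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

The scaled sign compressor is $\mathcal C(x)=|x|_{\rm av}\operatorname{sign}(x)$, where signs lie in $\{\pm1\}$ and zeros are resolved arbitrarily. The Markov compression sequence of an input $(w_t)$ starts from a deterministic $\hat w_0$ and follows
$$
p_t=w_t-\hat w_{t-1},\qquad s_t=|p_t|_{\rm av},\qquad \hat w_t=\hat w_{t-1}+s_t\operatorname{sign}(p_t). \tag{1}
$$

CD-Adam minimizes $f=\frac1n\sum_i f_i$. Worker $i$ applies (1) to its gradients and obtains $\hat g_t^{(i)}$. The server applies (1) to $\hat g_t=\frac1n\sum_i\hat g_t^{(i)}$ and obtains $\tilde g_t$. With all auxiliary states initialized at zero, the workers update
$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2,\\
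\hat v_t&=\max(\hat v_{t-1},v_t), & x_{t+1}&=x_t-\alpha\hat V_t^{-1/2}m_t,
\end{aligned}
$$
where $\hat V_t=\operatorname{diag}(\hat v_t+\nu)$, $\nu>0$ and $\beta_1,\beta_2\in[0,1)$.

The *density* of $x\ne0$ is $\phi(x)=\|x\|_1^2/(d\|x\|_2^2)\in[1/d,1]$, and $\|x-\mathcal C(x)\|_2^2=(1-\phi(x))\|x\|_2^2$. We define the *realized* constant $\pi_t$ and the *pooled* constant $\bar\pi_T$ by
$$
1-\pi_t=\phi(p_t),\qquad 1-\bar\pi_T=\frac{d\sum_{t\le T}\mathbb E s_t^2}{\sum_{t\le T}\mathbb E\|p_t\|_2^2}.
$$
Thus $\bar\pi_T$ is the smallest constant for which the contraction inequality holds after summing over the run and taking expectations.

We split the input into signal and noise, $w_t=y_t+\xi_t$, with $y_0$ deterministic. The *drift* is $u_t=y_t-y_{t-1}$, and the *tracking error* is $e_t=y_t-\hat w_t$. For a worker, $y_t=\nabla f_i(x_t)$ and $\xi_t$ is the mini-batch noise.

## 4 Existing Estimates and Drawbacks

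**Worst-case estimate:** Inserting $1-\pi=1/d$ into the usual recursion bounds the long-run tracking error by $O(d)$ times the size of the input increments. This does not tell us whether the factor $d$ occurs on ordinary inputs.

**Typical-vector estimate:** A high-dimensional Gaussian vector has density about $0.64$. This describes a single use of the compressor. It need not describe $p_t$, which depends on all earlier outputs.

**Drawbacks of measuring $\pi$:** A measurement concerns one step size, one batch size and one number of workers. Our results show that changing these parameters can change the order of $1-\pi$.

## 5 Proposed Approach

**Queues with a shared service rate:** Suppose the drift is a constant vector $u$. Coordinate $j$ receives $|u_j|$ units of error per round and can remove at most $s_t$. With $S_t=\sum_{k\le t}s_k$, define the backlog at arrival rate $a\ge0$ by
$$
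Q_t(a)=\max_{0\le k\le t}\{a(t-k)-(S_t-S_k)\}. \tag{2}
$$
Equivalently, $Q_0=0$ and $Q_t(a)=(Q_{t-1}(a)+a-s_t)_+$. The service rate is itself the average residual. Our key lemma shows that slow coordinates cannot sustain a high service rate on their own. A large backlog must therefore sit on the few fast coordinates.

**Water level:** Write $u^{[a]}=(|u|-a)_+$. Constant service at rate $\theta$ would leave the backlog $Tu^{[\theta]}$ after $T$ rounds. We define $\theta_T$ as the unique solution of the self-consistency equation
$$
T\,|u^{[\theta]}|_{\rm av}=\theta. \tag{3}
$$
Up to signs, $Tu^{[\theta_T]}$ is the proximal point of $Tu$ for the sparsity-inducing penalty $\frac{T}{2d}\|\cdot\|_1^2$ (Kowalski, 2009). This penalty appears because $\mathcal C(x)$ is a subgradient of $\frac1{2d}\|x\|_1^2$.

## 6 Contraction Analysis

We first state our assumptions. Each theorem uses only those that it names.

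**Assumption 6.1 (Regular noise).** The signal $y_t$ is determined by the rounds before $t$. With $\mathbb E_t$ denoting expectation given those rounds, $\mathbb E_t\xi_t=0$, and there are $\mu,\sigma>0$ such that
$$
\mathbb E_t|\xi_t|_{\rm av}\ge\mu,\quad \mathbb E_t|\xi_t|_{\rm av}^3\le(2\mu)^3,\quad \mathbb E_t\|\xi_t\|_2^2\ge\sigma^2,\quad \mathbb E_t\|\xi_t\|_2^3\le(2\sigma)^3.
$$

By Minkowski's inequality, centered Gaussian noise with any fixed nonzero covariance qualifies, with $\mu=\mathbb E|\xi|_{\rm av}$ and $\sigma^2=\mathbb E\|\xi\|_2^2$. Neither symmetry nor independence between coordinates is required. We call $d\mu^2/\sigma^2$ the density of the noise.

**Assumption 6.2 (Steady drift).** $u_t=u\ne0$ for all $t$. We write $U=\|u\|_\infty$.

**Assumption 6.3 (Smoothness).** Each $f_i$ has a bounded gradient and a bounded, Lipschitz Hessian.

The nonconvex logistic regression of Wang et al. satisfies Assumption 6.3.

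**Theorem 6.4 (Large noise).** Let Assumption 6.1 hold, and suppose $\|u_t\|_\infty\le\mu/12$ for all $t$. If $T\ge\max\{\|e_0\|_2^2/(d\mu^2),\ \|e_0\|_3^3/(\mu\sigma^2)\}$, then
$$
1-\bar\pi_T\asymp\frac{d\mu^2}{\sigma^2},\qquad \frac1T\sum_{t\le T}\mathbb E\|e_t\|_2^2\lesssim\sigma^2.
$$

**Theorem 6.5 (Small noise).** Let Assumption 6.2 hold, and let $(\xi_t)$ be any random sequence with $\limsup_T\frac1T\sum_{t\le T}\mathbb E|\xi_t|_{\rm av}^2\le\mu^2$. For every $a\ge0$ with $\Gamma:=U-a-3|u|_{\rm av}-6\mu>0$,
$$
\limsup_{T\to\infty}\,(1-\bar\pi_T)\le\frac{4\|u^{[a]}\|_2^2}{d\,\Gamma^2}.
$$
In particular, if $|u|_{\rm av}\le U/24$ and $\mu\le U/48$, the left side is at most $16M/d$, where $M=\#\{j:|u_j|>U/2\}$.

Our main theorem gives the exact order at individual rounds.

**Theorem 6.6 (Condensation law).** There is an absolute constant $K$ with the following property. Let Assumption 6.2 hold, fix $T$, and put $\theta=\theta_T$. Suppose that
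$$
|u|_{\rm av}\le\theta/K,\qquad \|e_0\|_\infty\le\theta,\qquad \|\xi_t\|_\infty\le\theta,\qquad |\xi_t|_{\rm av}\le\theta/K\quad(t\le T).
$$
Then
$$
s_T\asymp\theta,\qquad \|e_T\|_2\asymp\|p_T\|_2\asymp T\|u^{[\theta]}\|_2,\qquad 1-\pi_T\asymp\phi\big(u^{[\theta]}\big).
$$

The next theorem concerns the complete algorithm and does not assume a steady drift.

**Theorem 6.7 (CD-Adam).** Under Assumption 6.3, run CD-Adam with full gradients. For every $\kappa>0$ there are $\alpha_0>0$ and $N$, depending on the problem and on $\beta_1,\beta_2,\nu$, such that the following holds for $\alpha\le\alpha_0$. Take any worker $i$ and round $t\ge\alpha^{-1/2}$, and let
$$
z=\nabla^2f_i(x_t)\hat V_t^{-1/2}\nabla f(x_t).
$$

1. If $\|z\|_\infty\ge K|z|_{\rm av}$ and the largest entry of $|z|$ exceeds all others by at least $\kappa$, then this worker has $1-\pi_t\asymp1/d$ and $\|\hat g_t^{(i)}-\nabla f_i(x_t)\|_2\ge d\alpha\|z\|_\infty/16$.
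2. If $a\ge0$ and $\Gamma:=\|z\|_\infty-a-3|z|_{\rm av}\ge\kappa$, then its constant pooled over the $N$ rounds before $t$ satisfies $1-\bar\pi\le5\|z^{[a]}\|_2^2/(d\Gamma^2)$.

**Remark 6.8.** Theorem 6.4 allows the drift to depend on the past, so it applies directly to a CD-Adam worker. In a Gaussian model of batch size $\tau$, we have $\mu=\mu_1/\sqrt\tau$. For dense noise and a steady drift with $|u|_{\rm av}\le U/24$ and $M\ll d$, Theorems 6.4 and 6.5 place the transition at
$$
\tau\asymp(\mu_1/U)^2.
$$
Since the drift is proportional to $\alpha$, this critical batch size scales as $\alpha^{-2}$.

**Remark 6.9.** Our proof gives $K\approx10^{10}$, so Theorems 6.6 and 6.7(1) should be read as scaling laws. Theorem 6.5 is informative at realistic sizes. A standard Gaussian profile with $d=10^7$ has $U\approx5.3$, $|u|_{\rm av}\approx0.8$ and $\|u^{[2.3]}\|_2^2/d\approx0.0046$. Without noise, the bound on $1-\bar\pi$ is about $0.05$, although $\phi(u)\approx0.64$.

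## 7 Illustrative Case Studies

The following examples are analytical consequences of Section 6.

### 7.1 Generic drifts reach the worst case

Let $\xi_t=0$ and $e_0=0$, and let the $u_j$ be independent copies of an unbounded variable $X$ with finite variance. Fix $T$ and let $d\to\infty$. By the law of large numbers, $\theta_T$ tends to the solution $\theta$ of $T\,\mathbb E(|X|-\theta)_+=\theta$. This solution diverges with $T$. For every large $T$, Theorem 6.6 therefore gives, almost surely for all large $d$,
$$
1-\pi_T\asymp\frac{\theta}{T}\cdot\frac{\mathbb E(|X|-\theta)_+}{\mathbb E(|X|-\theta)_+^2}.
$$

| Law of $X$ | $\theta$ | Ratio of expectations | $1-\pi_T$ |
|---|---|---|---|
| Gaussian | $\sim\sqrt{2\log T}$ | $\sim\theta/2$ | $\asymp(\log T)/T$ |
| Laplace | $\sim\log T$ | $1/2$ | $\asymp(\log T)/T$ |
| Pareto, index $q>2$ | $(T/(q-1))^{1/q}$ | $(q-2)/(2\theta)$ | $\asymp(q-2)/T$ |

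Now fix $d$. Suppose that $U\ge2K|u|_{\rm av}$ and that the second largest entry of $|u|$ is $(1-\kappa)U$ with $\kappa>0$. For the three laws above, this has probability tending to one as $d$ grows. If $T\ge d/\kappa$, then (3) gives $\theta_T\ge\max\{1/2,1-\kappa\}U$, so $u^{[\theta_T]}$ has one nonzero entry. Hence
$$
1-\pi_T\asymp1/d,\qquad \|e_T\|_2\asymp dU\qquad\text{for all }T\ge d/\kappa. \tag{4}
$$
A uniformly random rotation drawn once before the run does not prevent this, since it turns every fixed drift into a multiple of a Gaussian vector.

The same happens in CD-Adam. Let all $f_i=f$ satisfy Assumption 6.3, with $\nabla f(x_1)=\mathbf 1$ and with $A=\nabla^2f(x_1)$ drawn from the Gaussian orthogonal ensemble. The first messages are exact. At $t=\lceil\alpha^{-1/2}\rceil$ we therefore have $\hat v_t\to\mathbf 1$ and $z\to A\mathbf 1/\sqrt{1+\nu}$ as $\alpha\to0$. The vector $A\mathbf 1$ is Gaussian with covariance proportional to $I+\mathbf 1\mathbf 1^\top/d$, so Theorem 6.7(1) applies with high probability for large $d$. Here the gradient has density near $1$ and its increment has density near $0.64$, but the compressed vector has density of order $1/d$.

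### 7.2 Noisy gradients can be tracked more accurately

Take a drift as in (4). With exact inputs, the squared error is eventually of order $d^2U^2$. With independent noise $\xi_t\sim\mathcal N(0,(16U)^2I)$, we have $\mu\ge12U$, and Theorem 6.4 bounds the mean squared error by $O(dU^2)$. The noise improves the estimate of the noiseless signal by a factor of order $d$.

### 7.3 More workers can collapse the downlink

Averaging removes the noise that the server's compressor needs.

**Corollary 7.1.** Let $n$ workers have $e_0=0$, a common steady drift with $|u|_{\rm av}\le U/24$, and independent $\mathcal N(0,\gamma^2I)$ noise with $\gamma\ge16U$. Every uplink has $1-\bar\pi_T\asymp1$. There is an absolute constant $C$ such that, if $n\ge C\gamma^2/U^2$, the downlink has $\limsup_T(1-\bar\pi_T)\le16M/d$.

For comparison, if $n=1$ and both links start in the same state, the downlink is lossless because $\mathcal C\circ\mathcal C=\mathcal C$.

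## 8 Conclusion

We determined the compression constant that a scaled-sign Markov sequence generates for itself in two regimes. With enough noise, it measures the density of that noise. With little noise and an uneven, persistent drift, it follows a soft-thresholding law down to the worst case. A moderate value measured in one mini-batch run therefore need not carry over to larger batches or more workers. Our results concern the constant and the tracking error, and are not lower bounds on iteration complexity. The small-noise behavior of nearly flat drifts remains open.

## Appendix A: The Compression Scheme

Put $r_t=e_{t-1}+u_t$, so that $p_t=r_t+\xi_t$ and $e_t=r_t-\mathcal C(p_t)$. With $\rho=\sqrt{1-1/d}$, the worst-case contraction gives
$$
\|w_t-\hat w_t\|_2\le\rho\big(\|w_{t-1}-\hat w_{t-1}\|_2+\|w_t-w_{t-1}\|_2\big), \tag{A.1}
$$
where we may set $w_0=\hat w_0$. The entries of $|p_t|-s_t$ sum to zero, so
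$$
|p_t-\mathcal C(p_t)|_{\rm av}=2\,\big|(|p_t|-s_t)_+\big|_{\rm av}. \tag{A.2}
$$
We have $r_{t,j}^2\le e_{t-1,j}^2+2u_{t,j}r_{t,j}$ and $r_{t,j}\operatorname{sign}(p_{t,j})\ge|p_{t,j}|-|\xi_{t,j}|$. Hence
$$
e_{t,j}^2\le e_{t-1,j}^2+2u_{t,j}r_{t,j}-2s_t|p_{t,j}|+2s_t|\xi_{t,j}|+s_t^2. \tag{A.3}
$$
Averaging over $j$ yields
$$
s_t^2\le\frac{\|e_{t-1}\|_2^2-\|e_t\|_2^2}{d}+2s_t|\xi_t|_{\rm av}+\frac2d\langle u_t,r_t\rangle. \tag{A.4}
$$
Finally, by (2), the function $Q_t$ is convex and nondecreasing, $Q_t(0)=0$, and
$$
Q_t(a')\le Q_t(a)+t(a'-a)_+. \tag{A.5}
$$

## Appendix B: Main Theorems

Set
$$
B=40,\qquad \ell=32B^2,\qquad K=4\ell^2.
$$
The recursion commutes with positive scaling and, since ties are arbitrary, with coordinate sign changes. A steady drift may therefore be taken nonnegative. We use five lemmas, proved in Appendix C.

**Lemma B.1.** Let $\Delta_t=w_t-w_{t-1}$ and $b>0$. If $s_1\le b$ and $\sum_{t=2}^T|(|\Delta_t|-b)_+|_{\rm av}\le b$, then $s_t\le13b$ for all $t\le T$.

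**Lemma B.2.** Suppose the drift is a steady $u\ge0$, all $e_{0,j}\ge-B$, and $s_t+\|\xi_t\|_\infty\le B$ in all rounds considered. Then
$$
Q_t(u_j)-B\le e_{t,j}\le\max\{Q_t(u_j)+B,\ e_{0,j}+u_jt-S_t\}.
$$
If also $e_{0,j}\le B$, then $|e_{t,j}-Q_t(u_j)|\le B$.

The next lemma is the key step. It says that a high service rate requires a large backlog.

**Lemma B.3.** In the setting of Lemma B.2, let $|u|_{\rm av}\le1/K$ and $|\xi_k|_{\rm av}\le1/K$ for all $k$. Let $t\ge\ell$, and suppose $e_{k,j}\le Q_k(u_j)+B$ whenever $t-\ell\le k\le t$ and $u_j\le1/2$. If $Q_t(1/2)=0$, then
$$
|(e_t-B)_+|_{\rm av}\ge1/16.
$$

**Lemma B.4.** Given $d$, $R$ and $\kappa\in(0,1/2]$, there is $N$ with the following property. Let $T\ge N$, and let the drift be steady with $U=1$, $|u|_{\rm av}\le1/K$ and all but one of the $|u_j|$ at most $1-\kappa$. If $\|e_0\|_\infty\le R$ and $\|\xi_t\|_\infty\le1/K$ for $t\le T$, then $s_T\le39$, and both $\|p_T\|_\infty$ and $\|e_T\|_\infty$ are at least $d/16$.

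**Lemma B.5.** For every input,
$$
\|e_t\|_3^3\le\|e_{t-1}\|_3^3-(s_t-3\|u_t\|_\infty)\|r_t\|_2^2+4s_t\|\xi_t\|_2^2+3s_t^2\|\xi_t\|_1.
$$

Below, $\mathbb A$ denotes $\frac1T\sum_{t\le T}\mathbb E$, and $\bar s=(\mathbb A s_t^2)^{1/2}$.

**Proof of Theorem 6.4.** The vector $r_t$ is determined by the past. Jensen's inequality gives $|r_t|_{\rm av}\le\mathbb E_ts_t$, and therefore
$$
\mu\le\mathbb E_t|\xi_t|_{\rm av}\le\mathbb E_ts_t+|r_t|_{\rm av}\le2\,\mathbb E_ts_t.
$$
In particular, $\bar s\ge\mu/2$ and $\mathbb A|r_t|_{\rm av}^2\le\bar s^2$. Averaging (A.4) and using the condition on $T$ gives $\bar s^2\le\mu^2+4\mu\bar s+\mu\bar s/6$. Hence $\bar s\le5\mu$.

Let $h_t=|r_t|_{\rm av}+2\mu$. By Minkowski's inequality, $\mathbb E_ts_t^3\le h_t^3$ and $\mathbb Ah_t^2\le49\mu^2$. Also $\mathbb E_ts_t-3\|u_t\|_\infty\ge\mu/4$. We take conditional expectations in Lemma B.5, apply Hölder's inequality, and average:
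$$
\frac\mu4\,\mathbb A\|r_t\|_2^2\le\frac{\|e_0\|_3^3}{T}+16\sigma^2\mathbb Ah_t+6d\mu\,\mathbb Ah_t^2\le113\mu\sigma^2+294d\mu^3.
$$
Since $\sqrt d\,\mu\le\mathbb E_t\|\xi_t\|_2\le2\sigma$, we obtain $\mathbb A\|r_t\|_2^2\lesssim\sigma^2$. Thus
$$
\mathbb A\|p_t\|_2^2=\mathbb A\|r_t\|_2^2+\mathbb A\|\xi_t\|_2^2\asymp\sigma^2.
$$
Together with $\bar s\asymp\mu$, this proves the first claim. The second follows from $\|e_t\|_2\le\|r_t\|_2+\sqrt d\,s_t$. ∎

**Proof of Theorem 6.5.** Let $P=(\mathbb A\|p_t\|_2^2)^{1/2}$. Asymptotic notation here refers to $T\to\infty$. The noise hypothesis and (A.1) give $P=O(1)$. Hence $\bar s=O(1)$, and both $\mathbb E\|e_T\|_2$ and $\mathbb Es_{T+1}$ are $O(\sqrt T)$. On the fastest coordinate, the signal moves by $TU$ and the estimate by at most $S_T$. It follows that $\bar s\ge U-o(1)$.

For every $j$,
$$
|u_j||p_{t,j}|\le s_t|u_j|+a(|p_{t,j}|-s_t)_++u_j^{[a]}|p_{t,j}|.
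$$
With (A.2) and $r_t=p_t-\xi_t$, this gives
$$
\frac2d\langle u,r_t\rangle\le2s_t|u|_{\rm av}+a|p_t-\mathcal C(p_t)|_{\rm av}+\frac2d\|u^{[a]}\|_2\|p_t\|_2+2U|\xi_t|_{\rm av}.
$$
Moreover, $p_t-\mathcal C(p_t)=p_{t+1}-u-\xi_{t+1}+\xi_t$. Substituting into (A.4) and averaging, we find
$$
\bar s^2\le2\bar s\mu+2\bar s|u|_{\rm av}+a(\bar s+|u|_{\rm av}+2\mu)+2U\mu+\frac2d\|u^{[a]}\|_2P+o(1).
$$
Since $a\le U\le\bar s+o(1)$,
$$
\Gamma\bar s\le\frac2d\|u^{[a]}\|_2P+o(1). \tag{B.1}
$$
The bound follows because $1-\bar\pi_T=d\bar s^2/P^2$ and $P\ge\sqrt d\,\bar s$ stays away from zero. For the special case take $a=U/2$, so that $\Gamma\ge U/4$ and $\|u^{[a]}\|_2^2\le MU^2/4$.

We record a uniform version for later use. Suppose $U=1$, $\|e_0\|_\infty\le R$ and $\|\xi_t\|_\infty\le\mu\le1$ for $t\le T+1$. Then (A.1) bounds $p_t$ and $e_t$ uniformly. Every $o(1)$ above is then $O(1/T)$, with a constant depending only on $d$ and $R$. ∎

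**Proof of Theorem 6.6.** Normalize so that $u\ge0$ and $\theta=1$. Then $T\|u^{[1]}\|_1=d$, which also gives $T\ge1/|u|_{\rm av}\ge K\ge2\ell$.

We have $s_1\le3$, and $(|w_t-w_{t-1}|-3)_+\le u^{[1]}$ for $t\ge2$. Lemma B.1 with $b=3$ gives $s_t\le39$. Lemma B.2 then gives
$$
|e_{t,j}-Q_t(u_j)|\le B\qquad(t\le T). \tag{B.2}
$$
Put $q_j=Q_T(u_j)$, and let $x$ be either $e_T$ or $p_T$. In both cases $\|x-q\|_\infty\le2B$.

*Upper bound.* We have $\|q\|_1\le ds_T+2Bd\le3Bd$. Let $J$ be the support of $u^{[1]}$. Monotonicity gives $|J|\,Q_T(1)\le\|q\|_1$, and (A.5) gives
$$
q_j\le\min\{q_j,Q_T(1)\}+Tu_j^{[1]}.
$$
The vector of minima has squared norm at most $Q_T(1)\|q\|_1\le(3Bd)^2/|J|$. By Cauchy–Schwarz, $T\|u^{[1]}\|_2\ge d/\sqrt{|J|}\ge\sqrt d$. Combining these estimates,
$$
\|x\|_2\le(5B+1)\,T\|u^{[1]}\|_2.
$$

*Lower bound.* Choose $a>1$ with $T|u^{[a]}|_{\rm av}=1/32$. Suppose $Q_t(a)=0$ for some $t\in[\ell,T]$. Then $Q_t(1/2)=0$, while (B.2) and (A.5) give $|(e_t-B)_+|_{\rm av}\le1/32$. This contradicts Lemma B.3.

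The last $k\le T$ with $Q_k(a)=0$ therefore satisfies $k<\ell$. Since $0\le Q_T(a)=a(T-k)-(S_T-S_k)$, formula (2) gives
$$
q\ge(T-k)u^{[a]}\ge\tfrac T2u^{[a]}.
$$
The support $J'$ of $u^{[a]}$ has at most $d/K$ elements. Thus $s_T\ge1/64-2B/K\ge1/128$. Also,
$$
T\|u^{[a]}\|_2\ge\frac{d}{32\sqrt{|J'|}}\ge\frac K{32}\sqrt{|J'|},
$$
so
$$
\|x\|_2\ge\tfrac T2\|u^{[a]}\|_2-2B\sqrt{|J'|}\ge\tfrac T4\|u^{[a]}\|_2.
$$

It remains to compare the two thresholds. For $c<U$, let $F_1(c)=\|u^{[c]}\|_1$, $F_2(c)=\|u^{[c]}\|_2^2$ and $F_0(c)=\#\{j:u_j>c\}$. Except at finitely many points,
$$
\big(\log(F_2/F_1^2)\big)'=2F_0/F_1-2F_1/F_2\ge0
$$
by Cauchy–Schwarz. Since $F_1(a)=F_1(1)/32$, we conclude that $\|u^{[a]}\|_2\ge\|u^{[1]}\|_2/32$.

This proves $s_T\asymp1$ and $\|x\|_2\asymp T\|u^{[1]}\|_2$. Finally,
$$
\phi(p_T)=\frac{ds_T^2}{\|p_T\|_2^2}\asymp\frac{d}{T^2\|u^{[1]}\|_2^2}=\phi(u^{[1]}).\qquad∎
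$$

**Proof of Theorem 6.7.** Here $O(\cdot)$ may depend on the problem, on $\kappa$ and on $\beta_1,\beta_2,\nu$, but not on $\alpha$, $t$ or $N$.

By (A.1), a bounded input has a bounded Markov sequence. Hence $\tilde g_k$, $m_k$ and $\hat v_k$ are bounded, and the increments of $x_k$ and of $\nabla f_i(x_k)$ are $O(\alpha)$.

A bounded sequence with $\epsilon_k\le c\,\epsilon_{k-1}+O(\alpha)$ and $c<1$ is $O(\alpha)$ after $O(\log(1/\alpha))$ rounds. We apply this successively to the workers' errors, the server's error and the two moving averages. After $O(\log(1/\alpha))$ rounds, all of
$$
\hat g_k^{(i)}-\nabla f_i(x_k),\quad \tilde g_k-\nabla f(x_k),\quad m_k-\nabla f(x_k),\quad v_k-\nabla f(x_k)^2
$$
are $O(\alpha)$. From then on, $0\le\hat v_k-\hat v_{k-1}\le|v_k-v_{k-1}|=O(\alpha)$ as well.

Fix $N$. For small $\alpha$, these estimates hold throughout $t-N-1\le k\le t$. In this window, $x_{k+1}-x_k=-\alpha\hat V_t^{-1/2}\nabla f(x_t)+O(N\alpha^2)$. Taylor's theorem gives
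$$
\nabla f_i(x_k)=\nabla f_i(x_t)+(t-k)\alpha z+O(N^2\alpha^2).
$$
On rounds $t-N,\dots,t$, the worker's input thus has steady drift $-\alpha z$ and noise $O(N^2\alpha^2)$.

In either part of the theorem, $\kappa\le\|z\|_\infty=O(1)$. Divide the input by $\alpha\|z\|_\infty$. The gap in part 1 and the margin $\Gamma$ in part 2 remain bounded below. The noise becomes $O(N^2\alpha)$. Provided $N^2\alpha\le1$, the initial error is at most some $R$ independent of $N$.

We now choose $N$ large and then $\alpha_0$ small. Lemma B.4 gives the error bound in part 1 and $1/d\le\phi(p_t)\le(16\cdot39)^2/d$. The uniform version of (B.1) gives part 2, with the error terms absorbed by replacing $4$ with $5$. ∎

**Proof of Corollary 7.1.** Theorem 6.4 gives the uplink claim and $\mathbb A\|e_t^{(i)}\|_2^2\lesssim d\gamma^2$.

We next show that $\mathbb Ee_t^{(i)}$ converges, using the following form of Harris' theorem (Hairer and Mattingly, 2011). Let a Markov kernel $\mathsf P$ satisfy $\mathsf PV\le cV+c'$ with $V\ge0$ and $c<1$. Suppose that, on each sublevel set of $V$, the laws $\mathsf P(x,\cdot)$ dominate a common nonzero measure. Then there is a unique invariant law $\Pi$, and $|\mathsf P^kh(x)-\Pi h|\le C_0c_0^k(1+V(x))$ for some $c_0<1$, some $C_0$, and all $|h|\le1+V$.

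Let $\mathsf P$ be the $2d$-step kernel of a worker's error, and let $V=\|\cdot\|_2$. The first condition follows from $\|e_t\|_2\le\rho\|e_{t-1}\|_2+\|u\|_2+2\|\xi_t\|_2$.

For the second, choose sign vectors $b_1,\dots,b_d$ forming a basis. If $e_{t-1}$ lies in a bounded set, the density of $p_t$ is bounded below on every bounded set. For any $H>1$, the law of $\mathcal C(p_t)$ therefore dominates a positive multiple of the uniform law on each segment $\pm[1,H]b_j$. Use these $2d$ segments in $2d$ consecutive rounds. The difference of two independent uniform variables on $[1,H]$ has density bounded below on $[-(H-1)/2,(H-1)/2]$. For large $H$, the law of $e_{2d}$ thus dominates a multiple of Lebesgue measure on the unit ball, uniformly over a given bounded set of starting points.

Applying the theorem from the laws of $e_0,\dots,e_{2d-1}$ shows that $\mathbb Ee_t^{(i)}$ converges to a vector $\bar e$, the same for every worker. The server's input is then a signal with steady drift $u$ plus the noise $\zeta_t=\bar e-\frac1n\sum_ie_t^{(i)}$. By independence of the workers,
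$$
\mathbb E|\zeta_t|_{\rm av}^2\le\frac1d\Big(\|\bar e-\mathbb Ee_t^{(1)}\|_2^2+\frac1n\mathbb E\|e_t^{(1)}\|_2^2\Big).
$$
Thus $\limsup_T\mathbb A|\zeta_t|_{\rm av}^2\lesssim\gamma^2/n$. For a large enough $C$ this is at most $(U/48)^2$, and Theorem 6.5 applies. ∎

## Appendix C: Supporting Lemmas

**Proof of Lemma B.1.** Put $\lambda=14b$, $\eta_t=|(|p_t|-\lambda)_+|_{\rm av}$ and $\varepsilon_t=|(|\Delta_t|-b)_+|_{\rm av}$. We prove by induction that
$$
s_t\le13b,\qquad \eta_t\le b+\sum_{k=2}^t\varepsilon_k\le2b.
$$
Both bounds hold at $t=1$. For the inductive step, we start from
$$
|p_{t+1,j}|\le\big||p_{t,j}|-s_t\big|+b+(|\Delta_{t+1,j}|-b)_+.
$$
Consider $(\,||p_{t,j}|-s_t|+b-\lambda)_+$. It vanishes when $|p_{t,j}|\le s_t$, because $s_t+b\le\lambda$. It is always at most $|p_{t,j}|$, and if $s_t\ge b$ it is at most $(|p_{t,j}|-\lambda)_+$. Hence $\eta_{t+1}\le\max\{\eta_t,b\}+\varepsilon_{t+1}$.

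For $y\ge0$ we have $(y-s_t)_+\le(y-\lambda)_++(1-s_t/\lambda)y$. By (A.2),
$$
s_{t+1}\le2\eta_t+2s_t(1-s_t/\lambda)+b+\varepsilon_{t+1}\le4b+7b+2b=13b.\qquad∎
$$

**Proof of Lemma B.2.** If $\operatorname{sign}(p_{t,j})=+1$, then $e_{t,j}=e_{t-1,j}+u_j-s_t$ and $e_{t,j}\ge-B$. If the sign is $-1$, then $e_{t,j}=e_{t-1,j}+u_j+s_t$ and $e_{t,j}\le B$. By induction $e_{t,j}\ge-B$ always holds, and so
$$
\max\{-B,\ e_{t-1,j}+u_j-s_t\}\le e_{t,j}\le\max\{B,\ e_{t-1,j}+u_j-s_t\}.
$$
Iterating gives the first claim. The second follows from $Q_t(u_j)\ge u_jt-S_t$. ∎

**Proof of Lemma B.3.** Suppose $|(e_t-B)_+|_{\rm av}<1/16$. Since $Q_t(1/2)=0$, formula (2) gives
$$
S_t-S_{t-\ell}\ge\ell/2. \tag{C.1}
$$
A backlog decreases by at most $B$ per round, so $Q_k(1/2)\le B\ell$ for $t-\ell\le k\le t$.

*Slow coordinates.* Let $I=\{j:u_j\le1/2\}$ and $E_k=\frac1d\sum_{j\in I}e_{k,j}^2$. For $j\in I$, convexity gives $Q_k(u_j)\le2u_jQ_k(1/2)$. Hence $|e_{k,j}|\le B(1+2\ell u_j)$ throughout the window. Using $u_j^2\le u_j/2$,
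$$
E_{t-\ell}\le2B^2+4B^2\ell^2/K=3B^2.
$$
For $t-\ell<k\le t$ we also have $|r_{k,j}|\le2B\ell$ on $I$, so
$$
\frac2d\sum_{j\in I}u_jr_{k,j}\le4B\ell/K=B/\ell.
$$

*Fast coordinates.* At most $2d/K$ indices lie outside $I$. Errors are at least $-B$ and decrease by at most $B$ per round. Therefore $|e_{k-1,j}|\le(e_{t,j}-B)_++B(\ell+1)$ for $t-\ell<k\le t$. With $\omega_k=\frac1d\sum_{j\notin I}|p_{k,j}|$, it follows that
$$
\omega_k+|\xi_k|_{\rm av}\le\frac1{16}+\frac{2B(\ell+1)+3}{K}\le\frac18.
$$

*Energy balance.* Summing (A.3) over $I$ and dividing by $d$ gives
$$
E_k-E_{k-1}\le\frac B\ell-2s_k(s_k-\omega_k)+2s_k|\xi_k|_{\rm av}+s_k^2\le\frac B\ell-s_k^2+\frac{s_k}4.
$$
Summing over the window yields $\sum_k(s_k^2-s_k/4)\le3B^2+B$. On the other hand, $s_k^2\ge s_k-1/4$ and (C.1) show that this sum is at least $\ell/8=4B^2$. This is a contradiction. ∎

**Proof of Lemma B.4.** Take $u\ge0$ and $u_1=1$. By (A.1), $\|e_t\|_\infty\le R'$ for all $t\le T$, where $R'$ depends only on $d$ and $R$. The first coordinate then gives
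$$
S_t-S_k\ge t-k-2R'\qquad(k\le t). \tag{C.2}
$$

*Initial phase.* We have $\frac1d\langle u,r_t\rangle\le s_t+1/K$. By (A.4), each round with $s_t>3$ lowers $\|e_t\|_2^2/d$ by at least one. Some round $t\le R^2+1$ therefore has $s_t\le3$. Lemma B.1, started at that round with $b=3$, gives $s_t\le39$ from then on.

After this round, a positive sign leaves $e_{t,j}\ge-B$, and a negative sign raises $e_{t,j}$ by at least $s_t$. By (C.2), all errors are at least $-B$ after $\lceil3R'\rceil$ more rounds. We restart the clock there and define $S_t$ and $Q_t$ from the new origin. Taking $N$ large ensures that $T\ge\ell+5R'/\kappa$ on the new clock.

*Condensation.* Lemma B.2 now applies. For $j\ge2$, (C.2) gives $e_{0,j}+u_jt-S_t\le3R'-\kappa t$. Hence
$$
e_{t,j}\le Q_t(u_j)+B\qquad(j\ge2,\ t\ge3R'/\kappa). \tag{C.3}
$$
Let $k\le T$ be the last time with $Q_k(1-\kappa)=0$. Then
$$
0\le Q_T(1-\kappa)=(1-\kappa)(T-k)-(S_T-S_k)\le2R'-\kappa(T-k). \tag{C.4}
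$$
Thus $k\ge\ell+3R'/\kappa$. Since $Q_k(1/2)=0$, Lemma B.3 applies at time $k$. By (C.3), $e_{k,j}\le B$ for all $j\ge2$, so the lemma forces $e_{k,1}\ge B+d/16$.

By (C.4), $S_T-S_k\le T-k$. Therefore
$$
e_{T,1}\ge e_{k,1}+(T-k)-(S_T-S_k)\ge B+d/16.
$$
Finally, $p_{T,1}\ge e_{T,1}-B\ge d/16$. ∎
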